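# THE LIMITS OF REFERENCE-GUIDED QUERY SYNTHESIS FOR A LEAST-SQUARES HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reference-guided query synthesis uses labeled validation data to construct training inputs, keeps every label that the oracle returns, and refits a predictor. We determine how accurate any such procedure can be for an unpenalized least-squares head on fixed features, under a linear model with Gaussian noise. For isotropic data and queries that can be scaled down, we obtain the optimal excess risk up to absolute constants, jointly in the dimension $d$, the initial and reference sample sizes, the budget $T$, and the number $N$ of library directions. With enough reference labels, the risk decreases as $T^{-2}$, then as $T^{-3}$, and finally as $T^{-3/2}$. The best library loses a factor of up to order $d^2/(1+\log(N/d))^2$ against synthesis when $N$ is at most exponential in $d$. For a head with a bias coordinate and any fixed compact feature set, the optimal risk with ample reference data is $(1+o(1))/(LT)$, where $L$ is the largest leverage. Exact maximization of an influence score with a requested label can miss the optimal rate in both models.

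## 1 INTRODUCTION

A learner with a small labeling budget must decide which inputs deserve a label. Influence-guided Molecular Query Synthesis (iMQS; Anonymous, 2027) makes this decision with a labeled reference set. It constructs an input that is predicted to lower the reference loss, obtains its label, and refits on the enlarged training set. Its experiments compare synthesis with selection from a library. Its theory bounds the improvement lost in one selection when only the final layer is refitted.

A one-step bound leaves open what a whole budget can achieve. The protocol makes this question unusual. The acquisition rule may know the target accurately from the reference labels, but those labels are not training records. The rule can pass on its knowledge only by choosing inputs, and it must keep each response however unfavorable it is. We ask how much accuracy can be transferred in this way, and how much of it requires synthesis.

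We answer both questions for a least-squares head with Gaussian label noise. The lower bounds apply to every acquisition rule. Their main ingredient is that the accumulated noise is a martingale: new queries cannot cancel the initial noise on average. The matching rule for isotropic data splits the initial error into scalar random walks and stops each one near zero. A second construction gives the exact asymptotic constant for a head with a bias.

The results limit the possible gains and also show where gains remain. With isotropic data and no more reference labels than training labels, no rule improves on a fixed design by more than a constant factor in worst-case risk. With many reference labels, much smaller risks are attainable. Influence maximization need not attain them, and on a two-point example its risk does not tend to zero.

## 2 RELATED WORK

**Reference-guided acquisition.** Validation loss guides subset selection in Killamsetty et al. (2021). Influence functions (Koh & Liang, 2017) guide acquisition in Yao et al. (2026) and Anonymous (2027). These works analyze particular scores, whereas we optimize over all rules and the full budget. Optimal design (Pukelsheim, 2006) gives the familiar $1/T$ risk for inputs chosen without looking at the noise. Khamaru et al. (2021) show how adaptive inputs can harm estimation. We determine how much they can help a fixed estimator.

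**Teaching and data selection.** The closest results concern an informed selector and a fixed learner. Ma et al. (2018) beat the parametric rate for a Gaussian mean by discarding observations. Hanneke et al. (2025) and Borodow (2026) study selection from labeled data for least squares; the latter also exploits changes of the design matrix. Liu et al. (2017) compare synthesis with rescalable pools for a gradient learner, and our library model follows theirs. These teachers know an example's label before committing to it. Here the label is revealed afterward and cannot be discarded. We know of no earlier optimal rates for this protocol.

**Pools and synthesized queries.** Wang & Dughmi (2026) and Sharma (2026) compare pools with membership queries as means of identifying an unknown classifier. Our separation has a different cause: it holds when the rule already knows the target.

## 3 STEERING A HEAD WITH RETAINED LABELS

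### 3.1 Preliminaries

We fix the predictor body and identify an input with its head feature $x\in\mathbb R^d$. Its label is $x^\top\theta^*+\varepsilon$, with independent $\varepsilon\sim N(0,1)$ for each record. A repeated feature represents a new record and receives new noise.

There are $n$ initial records and $m$ reference records, with deterministic features. The value $m=\infty$ means that $\theta^*$ is known to the rule. A possibly randomized rule $\pi$ chooses $x_1,\dots,x_T$ from a query set $\mathcal X$, using the budget $T\ge1$ and all labels observed so far. The head $\hat\theta_t$ is the least-squares fit to the initial records and the first $t$ queries. For a test distribution with second moment $\Sigma$, the excess risk is

$$R(\pi,\theta^*)=\mathbb E\,(\hat\theta_T-\theta^*)^\top\Sigma(\hat\theta_T-\theta^*).$$

**Assumption 3.1 (isotropic head).** *We have $\Sigma=I/d$ and $n\ge d$. The initial and reference features are unit vectors with Gram matrices $(n/d)I$ and $(m/d)I$. A library $\mathcal U$ of at most $N$ unit vectors is fixed before any label is seen, where $d\le N\le\infty$, and $\mathcal X=\{cu:u\in\mathcal U,\ |c|\le1\}$.*

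Synthesis is the case in which $\mathcal U$ is the whole sphere. Lower bounds for this model also cover ordinary pools, whose members cannot be rescaled or repeated. Put

$$v=n/d,\qquad b=\min\{d,\,1+\log(N/d)\},\qquad D=d/b.$$

The head of iMQS has a bias, so its features cannot approach zero. Our second model covers that case.

**Assumption 3.2 (head with a bias).** *The set $\mathcal X$ is compact, and each of its elements has last coordinate $1$. The initial, reference and test features lie in $\mathcal X$. The initial features span $\mathbb R^d$, and $\Sigma\succ0$. Write $L=\max_{x\in\mathcal X}x^\top\Sigma^{-1}x$.*

In both models, the error $e=\hat\theta_T-\theta^*$ satisfies

$$Ve=S,\qquad V=\sum xx^\top,\qquad S=\sum x\varepsilon,\tag{1}$$

where the sums run over the $n+T$ training records.

We omit the fixed ridge penalty of iMQS because it prevents consistency. Adding $\lambda\|\theta\|^2/2$ to the mean half squared loss changes (1) to $(V+\lambda(n+T)I)e=S-\lambda(n+T)\theta^*$. Since $\mathbb ES=0$, every rule with features in the unit ball then has $\mathbb E\|e\|^2\ge\lambda^2\|\theta^*\|^2/(1+\lambda)^2$.

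The symbols $C$, $\lesssim$ and $\asymp$ refer to absolute constants, except in Section B.4.

### 3.2 Splitting the error into scalar walks

Work under Assumption 3.1. Let $\tilde\theta$ be the least-squares fit to the initial and reference records together, with $\tilde\theta=\theta^*$ if $m=\infty$. The rule tries to move the head to $\tilde\theta$.

Set $k=\min\{d,1+\lfloor\frac17\log(N/d)\rfloor\}$ and divide the coordinates into $J=\lceil d/k\rceil$ blocks of size at most $k$. Then $J\asymp D$ and $J\le d$. Place the library of Lemma A.1 in each block. The total number of directions is at most $d\exp(7(k-1))\le N$.

The lemma writes $q=v(\hat\theta_0-\tilde\theta)$ as $q=Xa$. Here $X$ is block diagonal, its columns $X_i$ are allowed queries, and its singular values lie in $[1/3,1]$. If $i$ has position $j_i$ in its block and $q^{(i)}$ is the restriction of $q$ to that block, then

$$|a_i|\le6\cdot2^{-j_i}\|q^{(i)}\|.\tag{2}$$

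Give column $i$ the state $(s_i,w_i)=(a_i,0)$. When a query $cX_i$ returns $y$, update

$$s_i\leftarrow s_i+c\,(y-cX_i^\top\tilde\theta),\qquad w_i\leftarrow w_i+c^2.\tag{3}$$

Section A.2 shows that, at every time,

$$\|\hat\theta-\tilde\theta\|^2\le C\sum_i\frac{s_i^2}{(1+w_i)^2}.\tag{4}$$

### 3.3 From scalar walks to queries

A walk far from zero receives full-size queries. A walk near zero receives small ones, which shrink it geometrically in a fractional moment. Fix an absolute constant $\Gamma\ge16$ with

$$\rho:=\mathbb E|1+\varepsilon/\Gamma|^{1/4}<1.$$

Such a constant exists because $|1+x|^{1/4}\le1+x/4-3x^2/32+C|x|^3$ for all real $x$.

> **Algorithm 1** Acquisition by stopped walks
>
> 1. Compute $\tilde\theta$, $X$ and $a$. Set $r_*=\min\{T,\ \frac TJ\max(1,\frac Tn),\ \frac{n+m}{64d}\}$ and $\delta=1/r_*$.
> 2. For rounds $r=1,\dots,\lfloor r_*\rfloor$:
>    - List the columns $i$ for which $|s_i|>\delta$ and $j_i^2$ divides $r$.
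>    - If the list exceeds the remaining budget, go to step 3.
>    - For each listed $i$, query $\min(1,|s_i|/\Gamma)X_i$ and apply (3).
> 3. Spend any remaining budget on $x=0$.

## 4 THEORETICAL ANALYSIS

We first optimize over both the library and the rule.

**Theorem 4.1.** *Under Assumption 3.1,*

$$\inf_{\mathcal U}\inf_\pi\sup_{\theta^*\in\mathbb R^d}R(\pi,\theta^*)\ \asymp\ \frac d{n+m+T}+\Phi,$$

*where*

$$\Phi=\begin{cases}\dfrac{nd}{(n+bT)^2},&T\le n,\\[2mm] \dfrac{n^2d}{b^2T^3},&n<T\le nd/b,\\[2mm] \dfrac{\sqrt n}{\sqrt{bd}\;T^{3/2}},&T>nd/b.\end{cases}$$

*The bound $R(\pi,\theta^*)\gtrsim\Phi$ holds for every library, every rule and every individual $\theta^*$, even when $m=\infty$.*

**Interpretation.** The first term is the risk attainable by training on all labels, including the reference labels. The second is the cost of passing information through the choice of queries. More reference data, better search and more accurate influence estimates cannot reduce it. The library size enters only through $b$.

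A bias changes the final rate, and in that case the leading constant can be identified.

**Theorem 4.2.** *Under Assumption 3.2, every rule satisfies*

$$R(\pi,\theta^*)\ge\frac1{L(n+T)}\quad\text{for all }\theta^*,\qquad\quad\sup_{\theta^*}R(\pi,\theta^*)\ge\frac{d^2}{L(n+m+T)}.$$

*Fix $\mathcal X$, $\Sigma$ and the initial features, and let $T\to\infty$. Suppose that $m=\infty$, or that the least eigenvalue of the reference Gram matrix divided by $T$ tends to infinity. Then*

$$\inf_\pi\sup_{\theta^*}R(\pi,\theta^*)=\frac{1+o(1)}{LT}.$$

**Interpretation.** Ample reference labels improve the optimal constant by a factor of at least $d^2$ over having none. The optimal rule uses $o(T)$ queries to make the head very accurate. With probability tending to one, it then spends the rest of the compulsory budget at a single feature of largest leverage, where the added noise does the least harm. Appendix B proves both theorems.

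## 5 COMPARISONS

### 5.1 Libraries and reference sets

The following consequences hold under Assumption 3.1.

**A small reference set permits only a constant gain.** If $m\le n+T$, the optimal risk has order $d/(n+T)$ for every $N$, and a fixed design attains this order. The iMQS experiments have $n=m=100$ and $T\le150$, although their nonlinear predictor is outside our model.

**The value of synthesis depends on the budget.** Let $m=\infty$. The ratio of the best library's risk to the risk under synthesis has order $(d/b)^2$ for $n/b\le T\le n$. It falls to order $\sqrt{d/b}$ for $T\ge nd/b$. In either range, a bounded ratio requires exponentially many directions in $d$.

**Queries can carry only so many reference labels.** Under synthesis with $T\ge n$, reference labels improve the order of the risk until $m\asymp d^2T^{3/2}/\sqrt n$, and no further.

### 5.2 Influence maximization

For a least-squares head, the iMQS score is

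$$A_t(x,y^*)=(x^\top\hat\theta_t-y^*)\,x^\top\hat u_t,$$

where $\hat u_t$ is the inverse training Hessian applied to the reference gradient. For $m=\infty$ that gradient is $\Sigma(\hat\theta_t-\theta^*)$. The requested label $y^*$ is the mean of the initial labels, or that mean plus or minus their standard deviation.

**Proposition 5.1.** *Let $m=\infty$, and consider rules that maximize $A_t$ exactly over $\mathcal X$.*

*(a) Under Assumption 3.1 with synthesis, $d\ge2$ and ties broken toward larger norm, $R\ge1/(d(n+T))$ for any requested labels. For $T\ge n$, this exceeds the optimum by a factor of order at least $\sqrt{T/n}$.*

*(b) There is an instance of Assumption 3.2 with two features on which $R$ is bounded away from zero uniformly in $T$, however the rule chooses among the three requested labels. The optimal risk on this instance is $(1+o(1))/(2T)$.*

Exact search, exact linear solves and exact refits therefore do not suffice for an optimal learning curve.

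## 6 CONCLUSION

For a Gaussian linear head, the best learning curve under reference-guided acquisition is determined by the requirement to keep every label. We obtained its order for isotropic data with rescalable libraries of every size, and its asymptotic constant for a head with a bias and ample reference data. The results do not cover classification, refitting of the body, or misspecified labels.

## A DERIVATION OF THE ACQUISITION RULE

This appendix constructs the library, proves (4), and analyzes one walk.

### A.1 A library of well-conditioned bases

**Lemma A.1.** *For each $k\ge1$ there is a set of at most $\exp(7(k-1))$ directions in $\mathbb R^k$ with the following property. Every $q\in\mathbb R^k$ equals $Xa$, where $X$ is a square matrix whose columns lie along these directions, its singular values lie in $[1/3,1]$, and $|a_j|\le6\cdot2^{-j}\|q\|$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, put $h=1/(6\sqrt k)$ and take the directions of the nonzero points of $h\mathbb Z^k$ with norm at most $7/6$. The lattice cubes centered at these points lie in the ball of radius $5/4$. Their number is therefore at most

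$$(2\pi\exp(1)/k)^{k/2}\,(5/(4h))^k\le32^k\le\exp(7(k-1)).$$

Choose a unit vector $u_1$ with $q=\|q\|u_1$. Given $u_j$, round its coordinates independently and without bias to adjacent multiples of $h$, obtaining $z_j=u_j+E_j$. Then $\|z_j\|\le7/6$. If $j<k$, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ with $z_j\in\operatorname{span}(u_1,\dots,u_{j+1})$. In matrix form, $Z=U+E$ with $U$ orthogonal.

For fixed unit vectors $p,p'$, Hoeffding's lemma applied conditionally to each column gives $\mathbb E\exp(\lambda p^\top Ep')\le\exp(\lambda^2h^2/8)$. Hence $\mathbb P(p^\top Ep'>1/4)\le\exp(-9k/2)$. The sphere has a $1/4$-net of size at most $9^k$, and $\|E\|$ is at most twice the maximum of $p^\top Ep'$ over this net (Vershynin, 2018, Chapter 4). Since $81<\exp(9/2)$, some outcome has $\|E\|\le1/2$. Fix it and set $X=2Z/3$.

The matrix $H=U^\top E$ has norm at most $1/2$, and $H_{ij}=0$ for $i>j+1$. If $\mathbf e_1$ is the first coordinate vector, then $H^l\mathbf e_1$ is supported on the first $l+1$ coordinates. Since

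$$a=X^{-1}q=\tfrac32\|q\|\sum_{l\ge0}(-H)^l\mathbf e_1,$$

we obtain $|a_j|\le\frac32\|q\|\sum_{l\ge j-1}2^{-l}=6\cdot2^{-j}\|q\|$. □

### A.2 The refitted head

Let $\Omega=\operatorname{diag}(w_i)$. The normal equations and (3) give $(vI+X\Omega X^\top)(\hat\theta-\tilde\theta)=Xs$. With $G=v(X^\top X)^{-1}$, this becomes

$$X^\top(\hat\theta-\tilde\theta)=(G+\Omega)^{-1}s,\qquad vI\preceq G\preceq9vI.$$

The matrix $(G+\Omega)^{-1}(vI+\Omega)=I-(G+\Omega)^{-1}(G-vI)$ has norm at most $9$. Thus $\|\hat\theta-\tilde\theta\|\le27\|(vI+\Omega)^{-1}s\|$. This proves (4), because $v\ge1$.

### A.3 One stopped walk

In this subsection, subscripts count the steps of a single column. Start from $s_0=a$ and $w_0=0$, and let

$$c_t=\min(1,|s_t|/\Gamma)\,\mathbf 1\{|s_t|>\delta\},\qquad s_{t+1}=s_t+c_t\varepsilon_{t+1}+\mu c_t^2,\qquad w_{t+1}=w_t+c_t^2.$$

This is (3) with $\mu=X_i^\top(\theta^*-\tilde\theta)$. Put $\tau=\min\{t:|s_t|\le\delta\}$ and $\psi(a)=|a|+|a|^{1/8}$.

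**Lemma A.2.** *For all real $a,\mu$, all $\delta\in(0,1]$ and all integers $t\ge0$,*

$$\mathbb E_\mu\min(\tau,t)\le C\exp(2\mu^2t)\,\psi(a)\,(\sqrt t+\delta^{-1/4}),\tag{5}$$

$$\mathbb E_\mu\frac{s_t^2}{(1+w_t)^2}\le\delta^2+C\exp(2\mu^2t)\left[\frac{a^2}{(t+1)^2}+\frac{\psi(a)}{(t+1)^{3/2}}\right].\tag{6}$$

*Proof.* The case $t=0$ is immediate, so let $t\ge1$. We first take $\mu=0$.

*Short steps.* Call a step short if $\delta<|s|<\Gamma$ and full if $|s|\ge\Gamma$. Let $B_t$ count the short steps among the first $t$, and put $\varphi(s)=\min(|s|,\Gamma)^{1/4}$. A short step multiplies $\varphi$ by at most $\rho$ in expectation, and a full step cannot increase it. Thus $\rho^{-B_t}\varphi(s_t)$ is a supermartingale. Each short step also lowers the expectation of $\varphi$ by at least $(1-\rho)\delta^{1/4}$. Consequently,

$$\mathbb E_0[\varphi(s_t);B_t>t/2]\le\rho^{t/2}\varphi(a),\qquad\mathbb E_0B_t\le C\psi(a)\delta^{-1/4}.\tag{7}$$

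*The first moment.* At a short step, $|s|$ increases in expectation by at most $|s|/\Gamma\le\varphi(s)$. At a full step it increases by $2\mathbb E(\varepsilon-|s|)_+\le2g(s)$, where $g$ is the standard normal density. At the same full step, $\varphi$ decreases in expectation by at least

$$(\Gamma^{1/4}-1)\,\mathbb P(|s+\varepsilon|\le1)\ge g(s).$$

Hence $|s_l|+2\varphi(s_l)/(1-\rho)$ is a supermartingale, and $\mathbb E_0|s_l|\le C\psi(a)$ for every $l$.

*The accumulated variance.* Let $H(s)=s^2$ for $|s|\le2\sqrt t$, and $H(s)=4\sqrt t|s|-4t$ otherwise. This function is convex and lies between $0$ and $4\sqrt t|s|$. Its expected increment is nonnegative at every step. When $|s_l|\le\sqrt t$, the increment is at least $c_l^2\,\mathbb E[\varepsilon^2;|\varepsilon|\le1]$. Markov's inequality now gives

$$\mathbb E_0w_t\le C\,\mathbb E_0H(s_t)+\sum_{l<t}\mathbb P_0(|s_l|>\sqrt t)\le C\psi(a)\sqrt t.\tag{8}$$

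*Adding the drift.* Put $M_t=s_t-a$. The likelihood ratio of the first $t$ steps under drift $\mu$ is $\exp(\mu M_t-\mu^2w_t/2)\le\exp(\mu M_t)$. Let $\beta=|\mu|+t^{-1/2}$, $\kappa=\exp(\beta^2/2)-1$ and $f_l=\mathbb E_0\cosh(\beta M_l)-1$. Since $\exp(\beta^2c^2/2)-1\le\kappa c^2$ for $|c|\le1$,

$$f_{l+1}-f_l\le\kappa(f_l+\mathbb E_0c_l^2).$$

Write $F_t$ for $f_t$ with this choice of $\beta$. Iterating and using (8),

$$F_t\le\kappa(1+\kappa)^{t-1}\mathbb E_0w_t\le\frac{\exp(\beta^2t)}t\,\mathbb E_0w_t\le C\exp(2\mu^2t)\frac{\psi(a)}{\sqrt t}.\tag{9}$$

The likelihood ratio is at most $2\cosh(\beta M_t)$, so $\mathbb P_\mu(\tau>t)\le2\mathbb P_0(\tau>t)+2F_t$. Sum this over the times before $t$; at time zero the two probabilities are equal. Since $\min(\tau,t)\le w_t+B_t$, equations (7)–(9) prove (5).

*The final error.* The event $\tau\le t$ contributes at most $\delta^2$ to (6).

On $\{\tau>t,\ B_t\le t/2\}$ we have $w_t\ge t/2$, so the contribution is at most $8(a^2+\mathbb E_\mu M_t^2)/t^2$. For $x,y\ge0$,

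$$\cosh(x+y)-1\ge\exp(y)(\cosh x-1)\ge\exp(y)\,x^2/2.$$

Taking $x=|M_t|/\sqrt t$ and $y=|\mu M_t|$ gives $\mathbb E_\mu M_t^2\le2tF_t$, and (9) bounds this contribution as required.

Finally, $s^2\le\varphi(s)^{1/2}(1+s^2)$ and $\mathbb E_0\exp(\lambda M_t)\le\exp(\lambda^2t/2)$ for all $\lambda$. Hölder's inequality with exponents $2,4,4$ and (7) give

$$\mathbb E_\mu[s_t^2;B_t>t/2]\le C\rho^{t/4}\varphi(a)^{1/2}(a^2+t)\exp(2\mu^2t)\le C\exp(2\mu^2t)\frac{a^2+\psi(a)}{(t+1)^2}.$$

This completes (6). □

## B PROOFS AND SUPPORTING ANALYSIS

This appendix proves the lower bounds first, then the matching upper bounds, and finally the comparison with influence maximization.

### B.1 The information bound

Suppose that $m<\infty$ and that all features satisfy $x^\top\Sigma^{-1}x\le L$. Give $\theta^*$ a centered Gaussian prior with precision $\kappa\Sigma$. Queries depend only on past observations, so the posterior precision is $G+\kappa\Sigma$, where $G$ is the Gram matrix of all $n+m+T$ features. Every estimator has Bayes risk at least

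$$\mathbb E\operatorname{tr}\big(\Sigma(G+\kappa\Sigma)^{-1}\big)\ge\frac{d^2}{L(n+m+T)+\kappa d},$$

by the arithmetic–harmonic mean inequality. Letting $\kappa\to0$ gives the second inequality of Theorem 4.2. Under Assumption 3.1 we may take $L=d$, which gives the term $d/(n+m+T)$ of Theorem 4.1.

### B.2 The lower bound in Theorem 4.1

We need a vector that is correlated with the initial noise but has small inner product with every library direction.

**Lemma B.1.** *Let $g\sim N(0,I_d)$. There is a function $u=u(g)$ such that $\mathbb E\|u\|^2\le1$, $\mathbb E\,u^\top g\ge\sqrt d/4$, and $|u^\top x|\le3/\sqrt D$ for all $x\in\mathcal U$.*

*Proof.* We have $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt d\ge3\sqrt d/4$. If $b=d$, take $u=g/\|g\|$.

Otherwise let $P=\{z:|z^\top x|\le3\sqrt b\text{ for all }x\in\mathcal U\}$. Šidák's inequality (1967) states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $b=1+\log(N/d)$,

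$$\mathbb P(g\in P)\ge(1-\exp(-9b/2))^N\ge\exp(-d/32).$$

Gaussian concentration states that $\mathbb P(f(g)\le\mathbb Ef(g)-t)\le\exp(-t^2/2)$ for $1$-Lipschitz $f$ and $t\ge0$ (Boucheron et al., 2013, Chapter 5). Applied to the distance from $P$, it gives $\mathbb E\operatorname{dist}(g,P)\le\sqrt d/4$.

Let $z$ be the nearest point of $P$ to $g$, so that $\mathbb E\|z\|\ge\sqrt d/2$. Since $P$ is convex and contains zero, $z^\top g\ge\|z\|^2$ and $\|z\|\le\|g\|$. The vector $u=z/\sqrt d$ has the required properties. □

*Proof of the lower bound.* Fix a library, a rule and $\theta^*$. Write $W=\sum_{t\le T}x_tx_t^\top$ and $\mathcal E=\mathbb E\|e\|^2=dR$. The initial part $S_0$ of $S$ has law $N(0,vI)$. The remaining terms are martingale differences, so

$$\mathbb E[S\mid S_0]=S_0,\qquad\mathbb E\|S\|^2=n+\mathbb E\operatorname{tr}W\le n+T.\tag{10}$$

Also $S=(vI+W)e$. Therefore

$$\mathbb E\operatorname{tr}W\le\mathbb E\|S\|^2\le(v+T)^2\mathcal E.\tag{11}$$

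Apply Lemma B.1 to $g=S_0/\sqrt v$. Then $u^\top Wu\le9\operatorname{tr}W/D$. Equation (10) and Cauchy–Schwarz give

$$\frac{\sqrt n}4\le\mathbb E\,u^\top S\le v\sqrt{\mathcal E}+\frac3{\sqrt D}\,Y,\qquad Y:=\mathbb E\sqrt{\operatorname{tr}W\cdot e^\top We}.\tag{12}$$

We bound $Y$ in two ways. First, $e^\top We\le e^\top S\le\|e\|\|S\|$ and $\operatorname{tr}W\le T$, so

$$Y\le\sqrt T\,\big((n+T)\mathcal E\big)^{1/4}.$$

Second, $e^\top We\le\operatorname{tr}W\,\|e\|^2$, so (11) gives

$$Y\le\big(T\,\mathbb E\operatorname{tr}W\big)^{1/2}\sqrt{\mathcal E}\le\sqrt T\,(v+T)\,\mathcal E.$$

If $v\sqrt{\mathcal E}\ge\sqrt n/8$, then $R\ge d/(64n)\ge\Phi/64$. Otherwise (12) gives $Y\ge\sqrt{nD}/24$, and hence

$$\mathcal E\gtrsim\max\left\{\frac{n^2D^2}{T^2(n+T)},\ \frac{\sqrt{nD}}{\sqrt T\,(v+T)}\right\}.$$

The first expression is at least a constant times $d\Phi$ when $T\le nD$, and the second is when $T>nD$. Thus $R\gtrsim\Phi$. Section B.1 supplies the other term. □

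### B.3 The upper bound in Theorem 4.1

*Proof.* Use the library of Section 3.2. Two cases need no adaptation.

- If $bT\le n$, query zero throughout. The risk is $d/n\le4\Phi$.
- If $T>n+m$, fix any basis $X$ supplied by Lemma A.1 on the blocks, query each column $\lfloor T/d\rfloor$ times, and spend the remainder on zero. The risk is at most $9/\lfloor T/d\rfloor\lesssim d/(n+m+T)$.

In the remaining cases, run Algorithm 1. We claim that

$$\mathbb E\|\hat\theta_T-\tilde\theta\|^2\lesssim\frac n{r_*^2}+\frac{\sqrt{nJ}}{r_*^{3/2}}.\tag{13}$$

If $r_*<1$, the left side is at most $d^2/n\le n$, and (13) holds. Assume $r_*\ge1$.

*Conditioning.* Condition on the initial and reference labels, and give each column its own noise sequence. Run without a budget, the columns are independent copies of the walk in Section A.3, with starts $a_i$, drifts $\mu_i=X_i^\top(\theta^*-\tilde\theta)$ and stopping times $\tau_i$. Define

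$$\gamma_i=\exp(2\mu_i^2r_*),\quad A_1=\sum_ij_i^4\gamma_i\psi(a_i),\quad A_2=\sum_ij_i^4\gamma_ia_i^2,\quad\Lambda=1+\frac{A_1^2}{nJ}.$$

*Removing the dependence through the budget.* In $r$ rounds, column $i$ is offered $t_i(r)=\lfloor r/j_i^2\rfloor$ steps. The total cost is $K(r)=\sum_l\min(\tau_l,t_l(r))$. The last completed round $\hat r$ is the largest integer in $[0,r_*]$ with $K(\hat r)\le T$. Define $r_i$ in the same way from

$$K_i(r)=t_i(r)+\sum_{l\ne i}\min(\tau_l,t_l(r))\ge K(r).$$

Then $r_i\le\hat r$, and $r_i$ is independent of walk $i$. If $r_i<\hat r$, then $K_i(r_i+1)>K(r_i+1)$. This forces $\tau_i<t_i(r_i+1)\le t_i(r_i)+1$, so walk $i$ has stopped by step $t_i(r_i)$. In all cases, the final state of column $i$ is its state after $t_i(r_i)$ steps.

Since $t_i(r)+1\ge(r+1)/j_i^2$, equations (4) and (6) bound the conditional expectation of $\|\hat\theta_T-\tilde\theta\|^2$ by a constant times

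$$d\delta^2+\sum_ij_i^4\gamma_i\Big[a_i^2\,\mathbb E(r_i+1)^{-2}+\psi(a_i)\,\mathbb E(r_i+1)^{-3/2}\Big].\tag{14}$$

*The number of rounds.* We show that, conditionally,

$$\mathbb E(r_i+1)^{-2}\lesssim\Lambda^2/r_*^2.\tag{15}$$

We always have $K_i(r)\le2Jr$. If $T\le n$, then $r_*\le T/J$, so $r_i+1\ge r_*/2$ and (15) follows.

If $T>n$, then $r_*\le\min\{T,T^2/(nJ)\}$. Put $r'=c\,r_*/\Lambda$ for a small absolute $c\in(0,1)$, and consider an integer $r\le r'$. If $r<T/(2J)$, then $K_i(r)\le T$. Otherwise $\delta^{-1/4}=r_*^{1/4}\le\sqrt{T/J}\le\sqrt{2r}$, and (5) gives

$$\mathbb EK_i(r)\le r+CA_1\sqrt r\le(c+C\sqrt c)\,T\le T/4.$$

The variable $K_i(r)$ is a sum of independent terms in $[0,r]$. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(K_i(r)/r)\le\exp(T/(2r))$. Therefore

$$\mathbb P(r_i+1\le r)=\mathbb P(K_i(r)>T)\le\exp(-T/(2r))\le\exp(-r'/(2r)).$$

It follows that $\mathbb P(r'/(r_i+1)\ge y)\le\exp(-y/2)$ for $y\ge1$, which proves (15). By Jensen's inequality, (14) is at most

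$$n/r_*^2+C\Lambda^2\big(A_2/r_*^2+A_1/r_*^{3/2}\big).\tag{16}$$

*Averaging over the initial and reference labels.* The centered Gaussian vectors $\tilde\theta-\theta^*$ and $q=v(\hat\theta_0-\tilde\theta)$ are uncorrelated, hence independent. The first has covariance $dI/(n+m)$, and the second has covariance at most $vI$. Choose $X$ and $a$ as functions of $q$. Given $q$, each $\mu_i$ is centered Gaussian with variance at most $d/(n+m)\le1/(64r_*)$. Thus $\mathbb E[\gamma_i^8\mid q]\le\sqrt2$.

Each block norm $\|q^{(i)}\|$ has $L^{16}$ norm at most $C\sqrt{vk}\le C\sqrt{n/J}$, and $n/J\ge1$. Equation (2) and Minkowski's inequality give

$$\|A_1\|_{L^8}\lesssim\sqrt{nJ},\qquad\|A_2\|_{L^8}\lesssim n,\qquad\|\Lambda\|_{L^4}\lesssim1.$$

Taking expectations in (16) and applying Cauchy–Schwarz proves (13).

*Evaluating the bound.* The possible values of $r_*$ give the following bounds.

| Value of $r_*$ | Bound on (13), up to a constant |
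|---|---|
| $(n+m)/(64d)$ | $d^2/(n+m)$ |
| $T/J$, with $T\le n$ | $nJ^2/T^2$ |
| $T^2/(nJ)$, with $n<T\le nJ$ | $n^2J^2/T^3$ |
| $T$, with $T>nJ$ | $\sqrt{nJ}/T^{3/2}$ |

For $n/b<T\le n$ we have $d\Phi\asymp nD^2/T^2$. For $T>n$ we have $d\Phi=\max\{n^2D^2/T^3,\sqrt{nD}/T^{3/2}\}$. Since $J\asymp D$, the last three rows are at most $Cd\Phi$. Finally, $\mathbb E\|\tilde\theta-\theta^*\|^2=d^2/(n+m)$ and $T\le n+m$. The triangle inequality and division by $d$ complete the proof. □

### B.4 Proof of Theorem 4.2

*Lower bound.* Let $\bar x$ be the mean training feature. The last coordinate of (1) reads $(n+T)\bar x^\top e=\sum\varepsilon$. Convexity gives $\bar x^\top\Sigma^{-1}\bar x\le L$, so

$$e^\top\Sigma e\ge\frac{(\sum\varepsilon)^2}{L(n+T)^2}.$$

The numerator has expectation $n+T$, which proves the first inequality. Section B.1 proves the second.

*The rule.* Constants may now depend on $\mathcal X$, $\Sigma$ and the initial features. Let $\tilde\theta$ be the fit to the reference records and put $\eta=\tilde\theta-\theta^*$. The hypothesis gives $\mathbb E\|\eta\|^2=o(1/T)$.

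By Carathéodory's theorem, $\Sigma=\sum_ip_iz_iz_i^\top$ for finitely many $z_i\in\mathcal X$ and positive weights $p_i$ summing to one. Give each $z_i$ an independent sequence of labels. Let $Z_i(k)$ be the sum of its first $k$ residuals $y-z_i^\top\tilde\theta$.

Fix $\alpha\in(0,1)$ and an integer $h$. Try the scales $r=4^lT^{2/3}$ for $l=1,\dots,h$ in order. At scale $r$, advance each sequence to the first $k\in[p_ir,(1+\alpha)p_ir]$ with $|Z_i(k)|\le T^{1/12}$, or to the last integer of that interval if there is no such $k$. The scale succeeds if every sequence has such a $k$. All the attempts together use $O(4^hT^{2/3})$ queries.

After the first success, spend the remaining $T'=T-o(T)$ queries at a feature $x_*$ with $x_*^\top\Sigma^{-1}x_*=L$. If every scale fails, extend the sequences to fixed lengths $p_iT+O(1)$ that sum to $T$.

*The probability of failure.* By Donsker's theorem, the linearly interpolated processes $T^{-1/3}Z_i(T^{2/3}t)$ converge on compact intervals to independent Brownian motions. Their drifts vanish because $T^{1/3}\|\eta\|\to0$ in probability. With probability tending to one, all increments in the relevant range have size at most $T^{1/12}$. A sign change then supplies the required $k$.

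Let $E_l$ be the event that, for every $i$, the $i$th Brownian motion takes both signs inside $(p_i4^l,(1+\alpha)p_i4^l)$. These events are open in the uniform topology, and scaling gives them the same positive probability. The event that infinitely many occur therefore has positive probability. The tail $\sigma$-field of Brownian motion is trivial (Mörters & Peres, 2010), so this probability is one. By the portmanteau theorem,

$$\limsup_{T\to\infty}\mathbb P(\text{failure})\le\omega_h:=1-\mathbb P(E_1\cup\dots\cup E_h),\qquad\lim_{h\to\infty}\omega_h=0.$$

On failure, the head coincides with the fit to the fixed-length sequences. That fit has a Gaussian error with fourth moment $O(T^{-2})$. By Cauchy–Schwarz, failure contributes at most $(C\sqrt{\omega_h}+o(1))/T$ to the risk.

*The risk on success.* Let $V_1$ and $S_1$ be the sums in (1) at the moment of success, at scale $r$. For large $T$,

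$$r\Sigma\preceq V_1\preceq(1+2\alpha)r\Sigma,\qquad\|S_1\|/r\le C\big(T^{-7/12}+T^{-2/3}\|S_0\|+\|\eta\|\big).$$

Let $\xi$ be the sum of the remaining noises, which is conditionally $N(0,T')$. The Sherman–Morrison formula gives

$$e=(V_1+T'x_*x_*^\top)^{-1}S_1+\frac{V_1^{-1}x_*\,\xi}{1+T'x_*^\top V_1^{-1}x_*}.$$

The first term has norm at most $C\|S_1\|/r$ and contributes $o(1/T)$. The second has conditional mean zero, and its conditional risk is at most

$$\frac{x_*^\top V_1^{-1}\Sigma V_1^{-1}x_*}{T'(x_*^\top V_1^{-1}x_*)^2}\le\frac1{T'r\,x_*^\top V_1^{-1}x_*}\le\frac{1+2\alpha}{LT'}.$$

Thus $\limsup_TTR\le(1+2\alpha)/L+C\sqrt{\omega_h}$. The law of the error does not depend on $\theta^*$. Letting $h\to\infty$ and then $\alpha\to0$ proves the theorem. □

### B.5 Proof of Proposition 5.1

*(a)* Since $d\ge2$, there is a direction orthogonal to $\hat u_t$. The score is affine along every line in that direction, so its maximum over the ball is attained on the sphere. The tie-breaking rule therefore gives $\|x_t\|=1$ for every $t$. Equations (10) and (11) yield

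$$dR\ge\frac{n+T}{(v+T)^2}\ge\frac1{n+T}.$$

For $T\ge n$, Theorem 4.1 with $b=d$ gives an optimal risk of order $\sqrt n/(dT^{3/2})$.

*(b)* Let the test distribution be uniform on $\mathcal X=\{z_1,z_2\}$, where $z_1=(1,1)$ and $z_2=(-1,1)$. Then $\Sigma=I$ and $L=2$. Take $\theta^*=(5,5)$, so the true responses are $f_1=10$ and $f_2=0$. Place nine initial records at $z_1$ and one at $z_2$.

If $z_i$ has $k_i$ labels with mean $\bar y_i$, its fitted value is $\bar y_i$. Up to a common positive factor, its score is

$$(\bar y_i-y^*)(\bar y_i-f_i)/k_i.$$

Standardizing the labels changes only the common factor.

Consider the event that the nine initial labels at $z_1$ are within $\zeta$ of $10$ and the label at $z_2$ is within $\zeta$ of $1$. It has positive probability. At $\zeta=0$, the initial mean is $9.1$ and the standard deviation is below $2.85$ under either usual normalization. For a small fixed $\zeta\le1/9$, all three requested labels therefore lie in $[6,12]$, and the score of $z_2$ is at most $-4$ until $z_2$ is queried. The score of $z_1$ is at least $-5/9$ as long as $\bar y_1\in[9,11]$.

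For $\bar y_1$ to leave this interval after $k$ new labels, their noise sum must exceed $8+k$ in absolute value. The probability that this ever happens is at most $\sum_{k\ge1}\exp(-(8+k)^2/(2k))<1/2$. Hence, with a positive probability independent of $T$, the feature $z_2$ is never queried. On that event, $e^\top\Sigma e\ge\bar y_2^2/2\ge1/4$. Theorem 4.2 gives the stated optimum. □

**Relation to prior work.** Section B.1 is the standard Gaussian-prior argument. The use of Šidák's inequality to obtain the dependence on $\log(N/d)$ in Lemma B.1 follows Gluskin (1989). Lemma A.1 combines randomized rounding with the Hessenberg structure of Arnoldi's iteration (1951). Controlling a sample mean by stopping goes back at least to Chow & Robbins (1965). Borodow (2026) also derives lower bounds from the normal equations, using a coordinate that is constant across rows, for selection from a finite labeled dataset. The steps specific to the present protocol are the inequality (12) with its two estimates, and the rules that attain the resulting bounds.
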